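\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amsthm,amsfonts,array,natbib}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\wmin}{w_{\min}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{Why Not Charge Them First?\\
\Large A Short Proof of the Weighted Subsidy Bound\\
for Additive Valuations and Integer Entitlements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Indivisible goods are to be divided among agents with additive valuations
and positive integer entitlements $w_i$. Klein Elmalem et al.\ (2025)
proved that repeated maximum-value matching finds, in polynomial time, an
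allocation that becomes \textbf{weighted envy-free} with a subsidy of at
most $w_iV$ to each agent $i$, and at most $(\sum_i w_i-\min_i w_i)V$ in
total, where $V$ is the largest value of an item.

We give a short proof of this theorem, for the same algorithm and with the
same bounds. We charge the agents the dual prices of each matching, and
observe that an agent's surplus from the first round covers her charges in
all later rounds. A refund then turns the charges into subsidies. The
analysis consists of bipartite matching duality and one induction.
\end{abstract}

\section{Introduction}

When indivisible goods are shared among agents with different
entitlements, a natural requirement is \emph{weighted envy-freeness (WEF)}:
no agent should see more value per unit of entitlement in another agent's
share than in her own. Goods alone may not suffice for this, so one asks
how much money must be added from outside.

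For additive valuations with item values in $[0,V]$ and equal entitlements,
\citet{brustle} showed that $V$ per agent is enough. Their algorithm
repeatedly assigns a maximum-value matching of the remaining items.
\citet{source} extended the algorithm and the bound to integer
entitlements. In both settings it is easy to handle a single round. The
difficulty is to show that the required money does not grow with the number
of rounds.

Induction on the rounds is tempting, since each round leaves items that are
of limited value to each agent. But the limit differs from agent to agent,
and subsidies do not respect such individual limits.

\begin{example}[A subsidy is not bounded by its recipient's values]
Three agents have entitlement $1$, and there is one item. Agents $1$ and
$2$ value it at $V$, and agent $3$ values it at $0$. Give it to agent $1$.
Then agent $2$ needs a subsidy of at least $V$, and hence so does agent
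$3$, although she values nothing.

Envy also disappears if we \emph{charge} agent $1$ the amount $V$ and
charge the others nothing. Now each agent's charge is bounded by her own
values.
\end{example}

Our proof shows that charges can always be bounded in this way, and that
this stronger statement goes through by induction.

\subsection{Our Results}

We reprove the main theorem of \citet[Theorem 5.9]{source}. Assume
nonnegative additive valuations and positive integer entitlements, with sum
$W$ and minimum $\wmin$. Then their algorithm runs in polynomial time, and
under any tie-breaking its output can be made WEF with subsidies
$p_i\le w_iV$ that sum to at most $(W-\wmin)V$ (Theorem~\ref{thm:main}).
Their refinement by the greatest common divisor of the entitlements follows
(Corollary~\ref{cor:gcd}). The algorithm and the bounds are theirs; our
contribution is the proof.

Table~\ref{tbl:proofs} compares it with the original proof and with the
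simplest proof we know for equal entitlements. Each starts from one general
tool. Ours is the duality theorem for a single bipartite matching, which
says nothing about how rounds interact. Appendix~\ref{app:direct} proves
the form we need from first principles in two paragraphs.

\begin{table}[ht]
\caption{Analyses of repeated matching for additive valuations.}
\label{tbl:proofs}
\centering\small
\begin{tabular}{|>{\raggedright\arraybackslash}p{2.3cm}|l|
>{\raggedright\arraybackslash}p{2.7cm}|
>{\raggedright\arraybackslash}p{4.2cm}|}
\hline
\textbf{Proof} & \textbf{Weights} & \textbf{General tool} &
\textbf{Remaining steps}\\
\hline
\citet{source} & integer & weighted envy-graph characterization &
random exchange along a cycle; modified valuations; three-case analysis of
cycles; telescoping sum\\
\hline
\citet{lu} & equal & envy-graph characterization &
exchange along a permutation; exchange along a path; telescoping sum\\
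\hline
This paper & integer & matching duality &
one induction; a refund\\
\hline
\end{tabular}
\end{table}

\subsection{Related Work}

\paragraph{Equal entitlements.}
\citet{halpern} characterized the allocations that subsidies can make
envy-free as those whose envy graph has no positive cycle, and expressed
the least subsidies as longest paths. \citet{brustle} bounded these paths
by modifying the valuations so that each round takes the next round's items
into account.

The work closest to ours is \citet[Proposition 3.1]{lu}, who gave a much
simpler proof of that bound and also allowed some negative values. They
first verify the condition of Halpern and Shah by permuting each round's
items. They then shift items along an envy path, to show that a round
contributes at most the drop in the last agent's best available value.
These drops telescope. Our induction is a dual counterpart of that
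telescoping sum, and the idea of bounding later rounds through the leftover
items is present in both earlier proofs. What prices add is that one
inequality gives envy-freeness and the bound together, so neither exchange
argument is needed.

\paragraph{Different entitlements.}
\citet{chakraborty} studied WEF for indivisible items without money. The
weighted matching algorithm appears in \citet{earlier} and in the combined
paper of \citet{source}. Its subsidy bound can also be deduced from the
equal-entitlement theorem, by splitting agent $i$ into $w_i$ copies and
averaging over them. Our proof needs no such reduction, because the
entitlements are simply coefficients in the dual.

\paragraph{Prices and subsidies.}
Matching duality is due to \citet{egervary}, and its interpretation as
market prices to \citet{shapley}. Turning prices into subsidies by
subtracting them from the largest price is standard. \citet{dupre} and
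\citet{wu} do this for one matching between agents and whole bundles.
\citet[Theorem 4.3]{source} offset VCG payments by a grant proportional to
the entitlements, and our refund is the same device. We are not aware of an
earlier analysis of repeated matching through the item prices of its
rounds.

\section{Model}

\paragraph{Agents and valuations.}
There is a set $N=\{1,\dots,n\}$ of agents and a set $M$ of $m\ge1$ items.
Agent $i$ has a value $v_i(o)\ge0$ for each item $o$, and
$v_i(A)=\sum_{o\in A}v_i(o)$ for $A\subseteq M$. Let
$V=\max_{i,o}v_i(o)$. An \emph{allocation} $X=(X_1,\dots,X_n)$ is a
partition of $M$ into possibly empty bundles. For statements about running
time, values are rational and all numbers are written in binary.

\paragraph{Entitlements.}
Agent $i$ has a positive integer entitlement, or \emph{weight}, $w_i$. Let
$W=\sum_i w_i$ and $\wmin=\min_i w_i$.

\begin{definition}[Weighted envy-freeness]
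An allocation $X$ with subsidies $p_1,\dots,p_n\ge0$ is \emph{WEF} if
\[
\frac{v_i(X_i)+p_i}{w_i}\ \ge\ \frac{v_i(X_j)+p_j}{w_j}
\qquad\text{for all } i,j\in N.
\]
The allocation is \emph{WEF-able} if such subsidies exist.
\end{definition}

\begin{definition}[Fair charges]
Numbers $c_1,\dots,c_n\ge0$ are \emph{fair charges} for disjoint bundles
$X_1,\dots,X_n$ if
\begin{equation}\label{eq:fair}
\frac{v_i(X_i)-c_i}{w_i}\ \ge\ \frac{v_i(X_j)-c_j}{w_j}
\qquad\text{for all } i,j\in N.
\end{equation}
\end{definition}

\paragraph{Matchings.}
A \emph{matching} of $O\subseteq M$ is a tuple $Y=(Y_1,\dots,Y_n)$ of
disjoint subsets of $O$ with $|Y_i|\le w_i$. Its \emph{value} is
$\sum_i v_i(Y_i)$, and it is \emph{optimal} if no matching of $O$ has a
larger value. Items of $O$ that lie in no $Y_i$ are \emph{leftover}. A
matching is \emph{full} if it assigns $\min(W,|O|)$ items. Every matching
extends to a full one without losing value, so a most valuable full
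matching is optimal.

\section{Prices for a Single Matching}

For item prices $q$, write $q(A)=\sum_{o\in A}q(o)$. We use Egerv\'ary's
duality theorem with capacities \citep[Chapter 21]{schrijver}:
\begin{quote}
The value of an optimal matching of $O$ equals the minimum of
$\sum_i w_iu_i+q(O)$ over all $u\in\mathbb{R}_{\ge0}^N$ and
$q\in\mathbb{R}_{\ge0}^O$ with $v_i(o)\le u_i+q(o)$ for all $i\in N$ and
$o\in O$.
\end{quote}
The following lemma is the usual complementary slackness condition. One may
read $u_i$ as agent $i$'s surplus per unit of entitlement.

\begin{lemma}\label{lem:prices}
For every optimal matching $Y$ of $O$, there are numbers $u_i\ge0$ and
prices $q(o)\ge0$ such that
\begin{enumerate}
\item[(a)] $v_i(o)\le u_i+q(o)$ for all $i\in N$ and $o\in O$;
\item[(b)] $v_i(Y_i)=w_iu_i+q(Y_i)$ for all $i\in N$;
\item[(c)] $q(o)=0$ for every leftover item $o$.
\end{enumerate}
\end{lemma}

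\begin{proof}
Take a minimizing pair $(u,q)$. It satisfies (a), so
$v_i(Y_i)\le w_iu_i+q(Y_i)$ for each $i$. Hence
\[
\sum_i v_i(Y_i)\ \le\ \sum_i\bigl(w_iu_i+q(Y_i)\bigr)
\ \le\ \sum_i w_iu_i+q(O).
\]
The two ends are equal by duality. Equality in the first step gives (b),
and equality in the second gives (c).
\end{proof}

\section{Additive Valuations and Integer Entitlements}

Algorithm~\ref{alg:main} is Algorithm 1 of \citet{source}. Each round is
implemented as an integral maximum flow of minimum cost. The network has an
arc of capacity $w_i$ from the source to each agent $i$, a unit arc of cost
$-v_i(o)$ from each agent $i$ to each remaining item $o$, and a unit arc
from each such item to the sink. Arcs at the source and sink cost nothing.
The integral maximum flows are exactly the full matchings. Padding the last
round with worthless items would not change the possible outputs.

\begin{algorithm}[ht]
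\caption{Repeated matching with integer weights \citep{source}}
\label{alg:main}
$X_i\gets\emptyset$ for all $i\in N$; \ $O\gets M$\;
\While{$O\ne\emptyset$}{
  $Y\gets$ any most valuable full matching of $O$\;
  $X_i\gets X_i\cup Y_i$ for all $i\in N$; \
  $O\gets O\setminus\bigcup_i Y_i$\;
}
\Return $X$
\end{algorithm}

We first bound each agent's charge in terms of her own values.

\begin{proposition}\label{prop:charges}
Let $X$ be an output of Algorithm~\ref{alg:main} on an item set $O$. Let
$b_1,\dots,b_n\ge0$ satisfy $v_i(o)\le b_i$ for all $i\in N$ and $o\in O$.
Then $X$ has fair charges with $c_i\le w_ib_i$ for all $i\in N$.
\end{proposition}

\begin{proof}
We use induction on $|O|$. If $O=\emptyset$, charge nothing. Otherwise, let
$Y$ be the first matching, and take $u,q$ from Lemma~\ref{lem:prices}. By
(a) and $|Y_j|\le w_j$, and then by (b),
\[
\frac{v_i(Y_j)-q(Y_j)}{w_j}\ \le\ u_i\ =\ \frac{v_i(Y_i)-q(Y_i)}{w_i}.
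\]
So the charges $q(Y_i)$ are fair for $Y$.

The bundles $X_i\setminus Y_i$ are an output of the algorithm on the
leftover items. By (a) and (c), agent $i$ values each leftover item at most
$u_i$. By induction, with $u_i$ in place of $b_i$, these bundles have fair
charges $c'_i\le w_iu_i$.

Adding the two instances of \eqref{eq:fair} shows that $c_i=q(Y_i)+c'_i$
are fair charges for $X$. By (b),
\[
c_i\ \le\ q(Y_i)+w_iu_i\ =\ v_i(Y_i)\ \le\ w_ib_i.\qedhere
\]
\end{proof}

It remains to refund the charges.

\begin{theorem}[{\citealp[Theorem 5.9]{source}}]\label{thm:main}
Suppose that the valuations are nonnegative and additive and the
entitlements are positive integers. Then Algorithm~\ref{alg:main} runs in
polynomial time, and each of its possible outputs is WEF-able with
subsidies satisfying
\[
p_i\le w_iV\quad\text{for all } i\in N,
\qquad\qquad \sum_{i\in N}p_i\le(W-\wmin)V.
\]
\end{theorem}

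\begin{proof}
Proposition~\ref{prop:charges} with $b_i=V$ gives fair charges with
$0\le c_i\le w_iV$. Set
\[
\lambda=\max_j\frac{c_j}{w_j}\le V,
\qquad\qquad p_i=\lambda w_i-c_i.
\]
Then $0\le p_i\le w_iV$, and adding $\lambda$ to both sides of
\eqref{eq:fair} gives the WEF condition. An agent attaining the maximum
receives no subsidy, so the total is at most $(W-\wmin)V$.

There are $\lceil m/W\rceil\le m$ rounds. Each solves one minimum-cost flow
problem on at most $n+m+2$ nodes, which takes polynomial time
\citep{goldberg}.
\end{proof}

The subsidies can be computed in polynomial time too. Unrolling the
induction, $c_i$ is the sum of the prices of agent $i$'s items, each priced
in the round in which it is assigned. These prices come from one linear
program per round.

\begin{corollary}[{\citealp[Lemma 5.10]{source}}]\label{cor:gcd}
Under the same assumptions, let $d=\gcd(w_1,\dots,w_n)$. A WEF-able
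allocation with subsidies $p_i\le w_iV/d$, of total at most
$(W-\wmin)V/d$, can be found in polynomial time.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to the weights $w_i/d$, which define the same
WEF condition.
\end{proof}

\begin{example}
Let $w_1=1$ and $w_2=2$, with values
\[
\begin{array}{c|ccccc}
    & o_1 & o_2 & o_3 & o_4 & o_5\\ \hline
v_1 & 10 & 8 & 6 & 4 & 1\\
v_2 & 9 & 9 & 7 & 2 & 3
\end{array}
\]
The first round gives $o_1$ to agent $1$ and $o_2,o_3$ to agent $2$.
Lemma~\ref{lem:prices} holds with $u=(4,3)$ and prices $(6,6,4,0,0)$, so
the agents keep surpluses of $4$ and $6$. The second round gives $o_4$ to
agent $1$ and $o_5$ to agent $2$, with $u=(2,0)$ and prices $2$ and $3$.
The earlier surpluses cover both prices. The total charges are $c=(8,13)$,
so $\lambda=8$ and $p=(0,3)$.
\end{example}

\section{Future Work}

The proof uses integer entitlements because the capacities in a round must
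be proportional to the weights. It does not address arbitrary real
entitlements, which \citet{source} left open. Nor does it narrow the gap
between Corollary~\ref{cor:gcd} and their lower bound of $(W/\wmin-1)V$,
which is present when $d<\wmin$. Appendix~\ref{app:tight} shows that
lowering the upper bound would require a different algorithm.

\appendix
\section*{APPENDIX}

\section{Prices from First Principles}\label{app:direct}

For readers who prefer not to quote duality, here is the standard potential
argument for Lemma~\ref{lem:prices}. Add an agent $0$ who values everything
at $0$ and holds the leftover items. Give one dummy item, worth $0$ to
everyone, to agent $0$ and to each agent $i$ with $|Y_i|<w_i$. The
resulting bundles $H_0,\dots,H_n$ are nonempty, and $|H_i|\le w_i$ for
$i\in N$. For $i,j\in N\cup\{0\}$, define the gain of the arc $(i,j)$ by
\[
g(i,j)=\max_{o\in H_j}\bigl(v_i(o)-v_j(o)\bigr).
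\]
No cycle has positive gain. Otherwise, letting each agent on a simple such
cycle take the maximizing item from her successor would preserve bundle
sizes and yield a matching of $O$ more valuable than $Y$.

So we may let $u_i$ be the largest gain of a walk from $i$ to $0$. Then
$u_0=0$ and $u_i\ge g(i,j)+u_j$. Set $q(o)=v_j(o)-u_j$ for $o\in H_j$,
dummies included. For every $i\in N\cup\{0\}$ and $o\in H_j$,
\[
v_i(o)-q(o)=v_i(o)-v_j(o)+u_j\le u_i,
\]
which gives (a). Taking $i=0$ shows that $q\ge0$. Items in $H_0$ have price
$0$, which gives (c), and taking $o$ to be agent $0$'s dummy shows that
$u\ge0$. If $|Y_i|<w_i$, then agent $i$'s dummy has price $-u_i\ge0$, so
$u_i=0$. Thus $v_i(Y_i)-q(Y_i)=|Y_i|\,u_i=w_iu_i$ for every $i\in N$, which
is (b).\qed

\section{Tightness for the Algorithm}\label{app:tight}

We vary an example of \citet[Appendix A.1]{source}. Fix integer weights
with $n\ge2$ and $w_1=\wmin$, and let $0<\varepsilon<V$. Take $w_1$ items,
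each worth $V$ to agent $1$ and $V-\varepsilon$ to everyone else.
Algorithm~\ref{alg:main} gives all of them to agent $1$. For $j\ne1$, WEF
requires
\[
\frac{p_j}{w_j}\ \ge\ \frac{w_1(V-\varepsilon)+p_1}{w_1}
\ \ge\ V-\varepsilon,
\]
so the total subsidy is at least $(W-\wmin)(V-\varepsilon)$. Hence, for
every integer weight vector, the total bound of Theorem~\ref{thm:main} is
best possible for this algorithm. The same example with the weights $w_i/d$
applies to the algorithm in Corollary~\ref{cor:gcd}.

\end{document}
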